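# Time-optimal Convexified Reeds–Shepp Paths on Curved Surfaces: Finite Lists, Chattering, and the Threshold √3

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane and on the sphere, a convexified Reeds–Shepp (CRS) vehicle can be steered in minimum time using a finite list of path types, built from tight turns, geodesic arcs, and turns in place. This article asks when such a list exists on a smooth surface of variable Gaussian curvature $K$. The answer depends on the geodesic curvature $\kappa$ of the curves $\{K=0\}$, counted as positive when they bend toward $\{K>0\}$. Let the speed be bounded by 1 and the turning rate by $U_{max}$, and suppose that $dK\neq0$ on $\{K=0\}$. If the surface is compact and $\kappa$ avoids $[U_{max},\sqrt3\,U_{max}]$, then all time-optimal paths consist of a uniformly bounded number of such segments. If the surface is complete and $U_{max}<\kappa<\sqrt3\,U_{max}$ at a single point, then for an open set of endpoints every time-optimal path follows $\{K=0\}$ for a time, at reduced speed, and has infinitely many cusps. In that case some shortest paths of the classical Reeds–Shepp car also have infinitely many cusps. This happens on Gaussian hills of arbitrarily small height. On a compact surface with $dK\ne0$ on $\{K=0\}$, the two results decide the existence of a finite list for all but finitely many values of $U_{max}$.

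## I. Introduction

Exact path planning for wheeled vehicles rests on finite sufficient lists. Dubins [2] and Reeds and Shepp [3] showed that a shortest planar path can be found among finitely many types, each made of a few motion primitives. Li, Kumar, Darbha, and Zhou [1] obtained such a list for the CRS vehicle on a sphere, using tight turns ($C$), geodesic arcs ($G$), and turns in place ($T$). One of their motivations is uneven terrain, which they propose to approximate by spherical patches.

This raises the question of whether a finite list exists on the terrain itself. The method of [1] relies on a conserved quantity and on identities between rotation matrices. Both are lost when the curvature varies.

The obstruction that we find comes from the Gauss–Bonnet formula. When the turning rate is saturated, travel time is proportional to total turning, and a vehicle saves turning by passing around positive curvature. On a hill it is therefore drawn to the curve $\{K=0\}$ that bounds the positively curved cap. If $\kappa>U_{max}$, it must slow down to follow this curve, which gives a fourth primitive. We show that the new primitive is optimal over short distances when $\kappa<\sqrt3\,U_{max}$ and is entered through infinitely many cusps. When $\kappa>\sqrt3\,U_{max}$, a back-and-forth maneuver is faster.

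The contributions are the following. Here a zero of $K$ is called regular if $dK\ne0$ there.

1) A uniform bound on the number of $C$, $G$, and $T$ segments of all optimal paths lying in a compact region, provided every zero of $K$ in the region is regular and has $\kappa\notin[U_{max},\sqrt3\,U_{max}]$.

2) A proof that near any regular zero with $U_{max}<\kappa<\sqrt3\,U_{max}$, all optimal paths between an open set of endpoints use the fourth primitive and have infinitely many cusps.

3) Under the hypothesis of 2), endpoints between which shortest paths of the classical Reeds–Shepp (RS) car exist and all have infinitely many cusps.

4) For compact surfaces on which all zeros of $K$ are regular, a necessary and sufficient condition for a finite list, valid for all but finitely many $U_{max}$.

The bound in 1) is obtained by compactness and is not explicit. Non-regular zeros and the two borderline values of $\kappa$ are not decided.

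Section II discusses earlier work, and Section III formulates the problem. Section IV reduces it to three ranges of $\kappa$. These are treated in Sections V–VII, which end with the main theorem. Section VIII gives examples, and Section IX concludes. Table I collects the notation.

**Table I. Key symbols**

| Symbol | Description |
|---|---|
| $v,\ u$ | Speed and turning rate |
| $X,\ V,\ H$ | Driving, turning, and lateral vector fields |
| $a,\ b,\ c$ | Costate evaluated on $X,\ H,\ V$ |
| $n,\ \varphi,\ \alpha,\ \beta$ | $K,\ XK,\ HK,\ X^2K$ along a path |
| $\kappa$ | Signed geodesic curvature of $\{K=0\}$ |
| $\rho$ | Weighted size of $(\varphi,n,b,a)$ |
| $P$ | Segment along $\{K=0\}$ at reduced speed |
| $[f]$ | Jump $f(t+)-f(t-)$ |

## II. Related Work

### A. Time-optimal Path Planning in the Plane and on Surfaces

Sussmann and Tang [4] introduced the CRS model in order to treat the RS problem by Pontryagin's Maximum Principle (PMP). The Dubins problem was studied in constant curvature in [5] and on more general surfaces in [6]. For the CRS vehicle on the sphere, [1] gives 23 types of at most six segments.

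The closest general result is due to Sigalotti [10]. It bounds by five the number of arcs of short optimal trajectories of two-input driftless systems in dimension three, under independence conditions on Lie brackets. For the CRS vehicle these conditions amount to $K\neq0$. Hence contribution 1) follows from [10] for regions without zeros of $K$. Certain more degenerate single-input systems are treated in [8], [9], using the second variation of Agrachev and Gamkrelidze [7]. The main difficulty here is a tangency with $\{K=0\}$, which to our knowledge those results do not cover.

### B. Chattering

Fuller [11] discovered optimal controls with infinitely many switches. The general theory is due to Kupka [12] and to Zelikin and Borisov [13], and Sussmann [14] found the phenomenon for a car controlled by angular acceleration. Barilari, Boscain, Le Donne, and Sigalotti [15] asked whether points of a sub-Finsler space can always be joined by a piecewise smooth minimizer. Lokutsievskiy and Zelikin [16] gave counterexamples in dimensions four and six by embedding Fuller's problem. The examples below live on a three-dimensional contact manifold. Their limit problem has Fuller's dilation symmetry, but its running cost changes sign, which produces the threshold $\sqrt3$.

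## III. Problem Formulation

### A. The CRS problem on a surface

Let $M$ be a smooth, connected, complete, oriented Riemannian surface without boundary. A configuration $q$ is a unit tangent vector. On the unit tangent bundle, let $X$ generate the geodesic flow and let $V$ generate rotation of the heading. With $H=[V,X]$, one has $[V,H]=-X$ and $[X,H]=KV$. The CRS problem is to join two configurations in minimum time subject to

$$\dot q=vX+uV,\qquad |v|\le1,\quad |u|\le U_{max}.\tag{1}$$

By the theorems of Chow and Filippov, optimal paths exist and the minimum time is continuous [17]. The RS problem adds the constraint $|v|=1$.

**Definition 1.** A *segment* is a maximal interval of constant control of type $C$ ($|v|=1$, $|u|=U_{max}$), $G$ ($|v|=1$, $u=0$), or $T$ ($v=0$, $|u|=U_{max}$). A *middle* segment is adjacent to a segment at each end. A *cusp*, written $|$, is a switch of $v$ between $1$ and $-1$. A path that is not a finite concatenation of these segments is counted as having infinitely many.

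**Definition 2.** A point is *parabolic* if $K=0$ there, and *regular* if also $dK\ne0$. At a regular parabolic point, $\kappa$ is the geodesic curvature of $\{K=0\}$ with respect to the normal $\nabla K/|\nabla K|$. Thus $\kappa=-\operatorname{Hess}K(e,e)/|\nabla K|$, where $e$ is a unit tangent to the curve. Where $\kappa>U_{max}$, a *$P$ segment* is a motion along this curve with $|u|=U_{max}$ and $|v|=U_{max}/\kappa$.

Rescaling length and time replaces $(U_{max},\kappa)$ by $(1,\kappa/U_{max})$. **We take $U_{max}=1$ until Theorem 1 and in the Appendix.** All $O(\cdot)$ estimates are uniform for paths over a fixed compact subset of $M$.

### B. Applying PMP

By PMP [17], an optimal path has a nonzero costate $\lambda$ whose values $a,b,c$ on $X,H,V$ satisfy

$$\dot a=ub,\qquad \dot b=vKc-ua,\qquad \dot c=-vb,\tag{2}$$

$$va=|a|,\qquad uc=|c|,\qquad |a|+|c|=1.\tag{3}$$

The constant $|a|+|c|$ can be normalized to 1, because $a\equiv c\equiv0$ would force $b\ne0$ and $u=v=0$.

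We use the following result [10, Lemma 1]. Consider $\dot q=u_1X_1+u_2X_2$, $|u_i|\le1$, in dimension three, on a relatively compact open set on whose closure $X_1,X_2,[X_1,X_2]$ are independent. Then every sufficiently short time-optimal bang-bang trajectory in this set, along which both controls switch, has at most five arcs.

**Lemma 1.** *Over a compact set, every sufficiently short optimal path on which $c$ has a zero consists of at most five segments.*

*Proof.* Suppose that $a$ also has a zero. Then $|a|$ varies between 0 and 1 in a short time, so $|b|$ is large somewhere. As $\dot b$ is bounded, $b$ never vanishes. Hence $(a,c)$ moves monotonically around the diamond (3), and the two controls switch alternately. The quoted result applies as soon as there are two switches.

If $a$ has no zero, then $v\equiv\pm1$, and $y=|c|$ satisfies $\ddot y=1-(1+K)y$ wherever $y>0$. On a short excursion between two zeros, $y$ would be small and hence convex, which is impossible. So the zeros of $c$ form an interval. On it $u=0$ a.e. by (2), and the path is of type $CGC$ or a degenerate form. ∎

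### C. Paths with saturated turning rate

It remains to study paths on which $c\neq0$. Reversing the orientation of $M$ if necessary, we assume $c>0$, so that $u\equiv1$. Put $n=K$, $\varphi=XK$, $\alpha=HK$, and $\beta=X^2K$. Then

$$\dot a=b,\quad \dot b=vnc-a,\quad \dot n=v\varphi,\quad \dot\varphi=\alpha+\beta v,\quad c=1-|a|.\tag{4}$$

Define

$$\rho=\max\{|\varphi|,\ |n|^{1/2},\ |b|^{1/3},\ |a|^{1/4}\}.\tag{5}$$

By (4), a nonzero term attaining this maximum has bounded derivative. Thus $\rho$ is uniformly Lipschitz in time.

**Lemma 2.** *On each side of a time at which $\rho>0$, the control $v$ is a.e. equal to one of the constants $0,\pm1$ in a neighborhood of that time.*

*Proof.* Let the time be 0. The claim follows from (3) unless $a(0)=b(0)=0$, which we now assume.

If $n(0)>0$, then near 0 the function $z=|a|$ satisfies $\ddot z=nc-z>0$ wherever $z>0$. It cannot leave zero and return. So on each side either $a\ne0$, or $a\equiv0$ and $v=0$.

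If $n(0)<0$, put $e=\frac12(a^2+b^2)-n(|a|-\frac12a^2)$. Then $\dot e=-\dot n(|a|-\frac12a^2)=O(e)$ near 0. Hence $a\equiv0$ and $v=0$.

If $n(0)=0$, then $\varphi(0)\neq0$ and $vn=\varphi^{-1}\frac{d}{dt}(n^2/2)$. Solving $\ddot a+a=vnc$ and integrating by parts gives

$$a(t)=\int_0^t\Big(\cos(t-s)\frac c\varphi-\sin(t-s)\frac{d}{ds}\frac c\varphi\Big)\frac{n^2}{2}\,ds .$$

The factor in parentheses has a fixed sign for small $t$. So on each side either $a\neq0$, or $n\equiv0$ and $v=0$. ∎

## IV. Brief Analysis of the Optimal Paths

### A. A second-order condition

**Definition 3.** An interior time is a *node* if $v$ jumps there between two constants, or if each of its neighborhoods meets $\{|v|<1\}$ in positive measure.

By (3), $a=0$ at every node. At a node of the second kind, $b=0$ as well.

**Lemma 3.** *Let $t_0<\dots<t_m$ be nodes of an optimal path with $c>0$, not necessarily consecutive, with $d=t_m-t_0$ small. Let $\xi$ be continuous, affine between these nodes, and zero outside $[t_0,t_m]$, with $|\xi|\le1$. Put $\bar n=\max_{[t_0,t_m]}|n|$. Then*

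$$Q(\xi):=\frac12\sum_i|b(t_i)|\,[\dot\xi]_{t_i}^2+\int(n\dot\xi^2+v\alpha\xi^2)\,dt\ \ge\ -O(md\bar n+d^3).\tag{6}$$

*Proof.* See Appendix A. ∎

**Lemma 4.** *If five consecutive middle segments of an optimal path with $c>0$ have small total duration $d$, then $\rho=O(d)$ on them.*

*Proof.* Two $T$ segments cannot be adjacent. So there is a $C$ segment $J_1$ among the first two and a $C$ segment $J_2$ among the last two. Let $\xi$ rise from 0 to 1 on $J_1$ and return to 0 on $J_2$.

Let $\ell_j$ be the duration of $J_j$, and let $p_j$ be the sum of $|b|$ at its two ends. On $J_j$, the function $z=|a|$ vanishes at both ends and satisfies $n=\ddot z+(1+n)z$. Hence $\int_{J_j}n=-p_j+O(\ell_j^3)$, and

$$Q(\xi)=-\frac{p_1}{2\ell_1^2}-\frac{p_2}{2\ell_2^2}+O(d).$$

By (6), $p_1=O(d\ell_1^2)$. The fourth derivative of $z$ is bounded on $J_1$, so cubic Hermite interpolation gives $z^{(i)}=O(d\ell_1^{3-i})$ for $0\le i\le3$. By (4), $\rho=O(d)$ on $J_1$. The Lipschitz bound extends this to all five segments. ∎

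### B. Reduction to tangencies

A *shrinking sequence* is a sequence of optimal paths with $c>0$ whose durations tend to zero and which converge to a configuration $q_0$. A uniform bound on the number of segments will follow from a bound along each shrinking sequence.

If $(n,\varphi)\neq(0,0)$ at $q_0$, then $\rho$ stays away from zero. By Lemmas 2 and 4, the paths eventually have at most six segments.

From now on, $q_0$ is tangent to $\{K=0\}$ at a regular parabolic point. Reversing the heading and the sign of $v$ if necessary, we assume $\alpha_0:=\alpha(q_0)>0$. Then $\beta(q_0)=-\kappa\alpha_0$, where $\kappa$ denotes the value at $q_0$.

Take Fermi coordinates $(s,y)$ along $\{K=0\}$, with $y>0$ where $K>0$. Let $\vartheta$ be the heading angle measured from $\partial_s$, so that $q_0=(0,0,0)$. The metric is $f^2ds^2+dy^2$, where

$$f(s,0)=1,\qquad f_y=-\kappa(s)-\mu,\qquad \mu=\int_0^yKf\,dy=\tfrac12\alpha_0y^2(1+o(1))$$

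near $q_0$. System (1) reads

$$\dot s=v\cos\vartheta/f,\qquad \dot y=v\sin\vartheta,\qquad \dot\vartheta=u-(\kappa(s)+\mu)\dot s.\tag{7}$$

With $\Theta=\vartheta+\int_0^s\kappa$, every path in the chart satisfies the Gauss–Bonnet identity

$$\text{duration}=\Delta\Theta+\int(1-u)\,dt+\int\mu\,\dot s\,dt.\tag{8}$$

We write $\Gamma=\{y=\vartheta=0\}$ and $r=(y^2+\vartheta^4)^{1/4}$. The function $r$ is uniformly Lipschitz along paths, and it is comparable to $\max\{|\varphi|,|n|^{1/2}\}$.

### C. The limit problem

Suppose that optimal paths $q_k$ with $c>0$ satisfy $q_k(0)\to q_0$ and $\rho_k(0)=O(h_k)$, where $h_k\to0$. Divide time by $h_k$, and divide $\varphi,n,b,a$ by $\alpha_0h_k,\ \alpha_0h_k^2,\ \alpha_0h_k^3,\ \alpha_0h_k^4$, respectively. Along a subsequence, these functions converge locally uniformly and the controls converge weak-$*$. We call the limit a *blow-up* and use the same letters for it. It satisfies

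$$\dot a=b,\quad \dot b=vn,\quad \dot n=v\varphi,\quad \dot\varphi=1-\kappa v,\quad va=|a|.\tag{9}$$

The proof of Lemma 2 applies to (9), with the terms of higher order omitted. Differentiation shows that

$$E=b\varphi-\tfrac12n^2-a+\kappa|a|\tag{10}$$

is constant. Where $v\equiv\pm1$, the function $z=|a|$ is a polynomial, with

$$\dot z=vb,\qquad \ddot z=n,\qquad z^{(3)}=v\varphi,\qquad z^{(4)}=v-\kappa.\tag{11}$$

Dividing (6) by $\alpha_0h_k$ gives

$$Q_0(\xi):=\frac12\sum|b|\,[\dot\xi]^2+\int(n\dot\xi^2+v\xi^2)\,dt\ge0\tag{12}$$

for every compactly supported, continuous, piecewise affine $\xi$ whose breakpoints are limits of rescaled nodes.

In view of (8), we call $\int vn^2dt$ the *cost* of a control for the equations $\dot n=v\varphi$, $\dot\varphi=1-\kappa v$. We call a control *slack* if its modulus is bounded away from 1 on some interval.

**Lemma 5.** *(i) On a compact interval interior to the domain of a blow-up, no slack control $w$ with $|w|\le1$, $\int w=\int v$, and $\int tw=\int tv$ has lower cost than $v$ from the same initial state. If $\kappa\neq0$, the two integral conditions say that the terminal values of $(n,\varphi)$ agree.*

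*(ii) If $\kappa>1$, every configuration near $q_0$ can be steered to $\Gamma$, and reached from $\Gamma$, in time $O(r)$ with $u\equiv1$.*

*Proof.* See Appendix B. ∎

**Lemma 6.** *Every blow-up has the following properties.*

*(i) There is no interval on which $v\equiv0$ and $n\equiv0$. In particular, if $E=0$, there is no interval on which $v\equiv0$.*

*(ii) If $\kappa>1$, then $v$ is not a constant in $\{0,\pm1\}$ on an interval at an end of which $\rho=0$.*

*(iii) If $\kappa>\sqrt3$, then $\rho$ does not vanish on an interval and is not bounded on a half-line.*

*Proof.* (i) Shifting time and shrinking the interval, we may assume $\varphi=t\ne0$ on it. Take $w=\epsilon\ddot\chi$, with $\chi$ smooth and compactly supported. The resulting $n$ is $\epsilon\nu+O(\epsilon^2)$, where $\nu=t\dot\chi-\chi$. Since $\dot\nu=t\ddot\chi$, the cost is

$$\frac{\epsilon^3}{3}\int\frac{\nu^3}{t^2}\,dt+O(\epsilon^4).$$

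As $\nu=t^2\frac{d}{dt}(\chi/t)$, it can be any test function with $\int\nu/t^2=0$. The cost can thus be made negative, contrary to Lemma 5. Finally, $v\equiv0$ gives $a=b=0$, and then $E=0$ gives $n=0$.

(ii) If $v=0$, then $n\equiv0$ and (i) applies. If $v=\pm1$, then (11) gives $|a|=(v-\kappa)t^4/24<0$, with $t$ measured from that end.

(iii) Let $\varphi$ go from $1$ to $-1$ with $v=1$, and back with $v=-1$. This is a closed orbit, on whose two arcs

$$n=n_0+\frac{1-\varphi^2}{2(\kappa-v)},\qquad dt=\frac{|d\varphi|}{\kappa-v}.$$

For $n_0=-2\kappa/(3(\kappa^2-1))$, its cost is

$$\frac{8(3-\kappa^2)}{45(\kappa^2-1)^3}<0 .$$

The derivative of $\kappa n+\varphi^2/2$ is $\varphi$. So the state equations form a double integrator with input in $[1-\kappa,1+\kappa]$. Bounded states can therefore be steered to and from the origin in bounded time and at bounded cost.

Repeating the closed orbit many times now gives a loop of negative cost based at the origin. By dilation, there is such a loop of any duration $L$, with cost $-\gamma L^5$ for a fixed $\gamma>0$. Waiting at the origin, with $v=1/\kappa$, is slack and costs nothing.

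A loop followed by waiting improves any interval on which $\rho\equiv0$. If $\rho$ is bounded on a half-line, an interval of large length $R$ has cost $O(R)$. Steering to the origin, looping for time $R/2$, waiting, and steering out costs $-\gamma(R/2)^5+O(1)$. Both cases contradict Lemma 5. ∎

The next lemma selects the scale at which a long concatenation will be examined.

**Lemma 7.** *Suppose that a shrinking sequence consists of finite concatenations whose numbers of segments tend to infinity. After passing to a subsequence and applying symmetries, the paths have consecutive switching times $0=t_0<t_1=h<t_2<\cdots$, unboundedly many, with*

$$t_{j+1}-t_j\le h,\qquad \rho(t_j)=O(t_{j+5}-t_j),\qquad t_j/h\to\tau_j.\tag{13}$$

*Put $\tau_*=\sup\tau_j\in[1,\infty]$. The blow-up at scale $h$ has $\rho$ bounded on $[0,\tau_*)$, and its control on $[0,1]$ is a constant in $\{0,\pm1\}$. If $\tau_*<\infty$, then $\rho(\tau_*)=0$.*

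*Proof.* Let $[0,h]$ be the longest middle segment. Unboundedly many segments lie on one side of it. We may assume that they follow it: otherwise we reverse time, the orientation of $M$, and the heading, which preserves $\kappa$ and our normalizations. Lemma 4 and a diagonal argument give (13). The remaining claims follow from (13) and the Lipschitz bound on $\rho$. ∎

We now consider the three ranges $\kappa<1$, $\kappa>\sqrt3$, and $1<\kappa<\sqrt3$. Each section states a key lemma, derives its main result, and then proves the lemma.

## V. Optimal Paths for $\kappa<1$

**Lemma 8.** *Let $\kappa<1$. The paths of a shrinking sequence cannot have nodes $t_0<t_1<t_2$ such that $\rho=O(t_{i+1}-t_i)$ on $[t_i,t_{i+1}]$ for $i=0,1$, and $\min_{[t_0,t_2]}\rho=o(t_2-t_0)$.*

**Proposition 1.** *If $\kappa<1$, the number of segments is eventually bounded along every shrinking sequence.*

*Proof.* *Step 1: Finite concatenations.* We claim that, eventually, all sub-paths that are finite concatenations have at most $N_1$ segments, for some $N_1$. Otherwise Lemma 7 applies.

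If $\tau_*<\infty$, let $j\to\infty$ so slowly along the sequence that $\rho(t_j)=o(h)$. By (13), the nodes $t_0,t_1,t_j$ contradict Lemma 8.

If $\tau_*=\infty$ and $|\kappa|<1$, then $\dot\varphi\ge1-|\kappa|$ contradicts the boundedness of $\rho$.

If $\tau_*=\infty$ and $\kappa\le-1$, take a hat function $\xi$ of height 1 whose breakpoints are among the $\tau_j$ and whose two sides have length $R+O(1)$. Since $v=(1-\dot\varphi)/\kappa$ and $\rho$ is bounded, integration by parts gives $Q_0(\xi)=2R/(3\kappa)+O(1)$. For large $R$, this contradicts (12).

*Step 2: General paths.* By Step 1 and Lemma 2, each component of $\{\rho>0\}$ eventually has at most $N_1$ segments. Put $D=\{\rho=0\}$. By Lemma 8, eventually no three nodes have points of $D$ in both closed intervals between them. It follows that at most two components contain a jump of $v$. It also follows that $|v|=1$ a.e. on $D$, since density points of $D\cap\{|v|<1\}$ are nodes.

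Near $q_0$ we have $\dot\varphi>0$ whenever $v\ge0$. Hence $v=-1$ a.e. on $D$. For the same reason, $v=-1$ on each component that has no jump and has both ends in $D$. At most four components remain, so the path has at most $4N_1+5$ segments. ∎

*Proof of Lemma 8.* Blow up at scale $h=t_2-t_0$. The limit is defined on $[0,1]$, has $a(0)=a(1)=0$, and has a zero of $\rho$. Thus $E=0$.

Suppose that $\{a>0\}$ has a component, and measure time from its left end. There $b\ge0$ and $b\varphi=n^2/2$. Also $\varphi\ge0$: this is immediate if $b>0$, and if $b=n=0$ it is needed for $a$ to become positive. In terms of these initial values,

$$a(t)=t\big(b+\tfrac12nt+\tfrac16\varphi t^2\big)+\tfrac1{24}(1-\kappa)t^4 .$$

The quadratic has discriminant $-n^2/12$, so it is nonnegative. Then $a$ never returns to zero, a contradiction. Hence $a\le0$.

On a component of $\{\rho>0\}$, the control is locally piecewise constant. The value 0 is excluded by Lemma 6(i). The value 1 would give $a\equiv0$, contrary to (11). So $v\equiv-1$. At one end of the component $\rho=0$, and with time measured from there, $|a|=-(1+\kappa)t^4/24$. Since $a=0$ at the other end, $\kappa=-1$ and $\rho\equiv0$ on the component, which is absurd.

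Therefore $\rho\equiv0$ on $[0,1]$. This forces $v\equiv1/\kappa$ and $\kappa\le-1$.

Return to the original paths, and let $\xi$ be the hat function of height 1 on $t_0,t_1,t_2$. On a side of length $\ell$, we have both $\rho=O(\ell)$ and $\rho=o(h)$. The terms of $Q(\xi)$ that contain $b$ or $n$ are therefore

$$O\big(\max\rho^3/\ell^2+\max\rho^2/\ell\big)=o(h).$$

Thus $Q(\xi)/h\to\alpha_0/(3\kappa)<0$, contrary to (6). ∎

## VI. Optimal Paths for $\kappa>\sqrt3$

The key lemma describes how a blow-up can reach $\rho=0$. It holds for all $\kappa>1$ and will be used again in Section VII.

**Lemma 9.** *Let $\kappa>1$. Suppose that a blow-up has $\rho>0$ on an open interval $I$ with finite right end $t_*$, and that $\rho(t_*)=0$. Then the zeros of $a$ in $I$ are isolated sign changes that accumulate at $t_*$. Each of them that is preceded by another is simple. Moreover, $\kappa\le\sqrt3$.*

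**Proposition 2.** *If $\kappa>\sqrt3$, the number of segments is eventually bounded along every shrinking sequence.*

*Proof.* We first bound the sub-paths that are finite concatenations. If they are unbounded, apply Lemma 7. By Lemma 6(iii), $\tau_*<\infty$, so $\rho$ has a first zero in $[0,\tau_*]$. By Lemma 6(ii), this zero is not 0. Lemma 9 then gives $\kappa\le\sqrt3$, a contradiction.

Hence each component of $\{\rho>0\}$ eventually has at most $N_1$ segments. It remains to show that $\rho$ eventually has no zero.

At a zero, the configuration is a tangency close to $q_0$, so its value of $\kappa$ also exceeds $\sqrt3$. If $\rho\equiv0$ on the path, blowing up this single path at an interior time contradicts Lemma 6(iii). Otherwise some component of $\{\rho>0\}$ ends at a zero of $\rho$. The control is a constant in $\{0,\pm1\}$ next to that end, and blowing up there contradicts Lemma 6(ii). ∎

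*Proof of Lemma 9.* We have $E=0$. By Lemmas 2 and 6(i), $v$ is locally piecewise constant on $I$, with values $\pm1$. By (11), the zeros of $a$ are isolated. By Lemma 6(ii), they accumulate at $t_*$.

At each zero, $b\varphi=n^2/2$. If $b=0$, then $n=0$ and $a^{(3)}=\varphi\ne0$ on both sides. So every zero is a sign change, and forward and backward arcs alternate.

*Step 1: At a simple zero $\tau$, we have $\varphi\neq0$ and*

$$\frac1{\kappa+1}\le Y\le\frac1{\kappa-1},\qquad\text{where } Y:=-\frac{2n}{\varphi^2}.\tag{14}$$

We test (12) on a truncation of the Jacobi field generated by dilation. For a constant $t^\circ$, put

$$\psi=(t-t^\circ)\varphi-\varphi^2-2\kappa n,\qquad F=\kappa\big((t-t^\circ)b-4a\big).$$

From (9),

$$\dot\psi=(t-t^\circ)(1-\kappa v)-\varphi,\qquad R:=\dot F+n\dot\psi=(t-t^\circ)n-n\varphi-3\kappa b,\qquad \dot R=v\psi .$$

Thus $\psi$ is affine between consecutive zeros of $a$, and $\frac12|b|[\dot\psi]=-F$ at each zero.

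Suppose $t^\circ$ is chosen so that $\psi(\tau)=0$. Take zeros $\tau'>\tau$ and $\tau''\ge(\tau'+t_*)/2$. Let $\xi$ equal $\psi$ on $[\tau,\tau']$, pass affinely to zero on $[\tau',\tau'']$, and vanish elsewhere. Each sign change of $a$ in $I$ is a limit of jumps of the approximating controls, by Lemma 2. Hence (12) applies to $\xi$.

Let $\tau'\to t_*$. The last slope of $\xi$ stays bounded, because $\psi$ is Lipschitz and $\psi(t_*)=0$. So $[\tau',\tau'']$ contributes $o(1)$ to $Q_0(\xi)$. Integration by parts gives

$$\int_\tau^{\tau'}(n\dot\psi^2+v\psi^2)\,dt=-\int_\tau^{\tau'}\dot F\dot\psi\,dt+o(1)=F(\tau)\dot\psi(\tau+)+\sum F[\dot\psi]+o(1),$$

where the sum is over the zeros in $(\tau,\tau')$. This sum cancels the corresponding jump terms of $Q_0$. Therefore

$$0\le\lim Q_0(\xi)=\tfrac12|b(\tau)|\,\dot\psi(\tau-)\,\dot\psi(\tau+).$$

If $\varphi(\tau)=0$, then $n(\tau)=0$ and any $t^\circ\ne\tau$ is allowed. The product of the slopes is then $(\tau-t^\circ)^2(1-\kappa^2)<0$, which is impossible. So $\varphi(\tau)\ne0$, and we take $\tau-t^\circ=\varphi(1-\kappa Y)$. The two slopes are $-\kappa v\varphi\,(1-(\kappa-v)Y)$ for $v=\pm1$. Their product is nonnegative exactly when (14) holds.

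*Step 2: An arc between consecutive zeros.* Put $A=\kappa-v>0$. At both ends $\varphi\neq0$ and $\dot z\,z^{(3)}=n^2/2$. Since $z>0$ inside the arc, $z^{(3)}$ is positive at the start and negative at the end.

Write the arc as $[-s_0,s_1]$, with $\varphi(0)=0$, and dilate so that $s_0s_1=1$. Dilation does not change $Y$. With $\omega=2n(0)/A$, equations (10) and (11) give

$$\frac{z(t)}A=-\frac{t^4}{24}+\frac{\omega t^2}4+\frac{\dot z(0)}{A}\,t+\frac{\omega^2}8 .$$

Let $Z_0,Z_1$ be the values of $AY$ at the two ends. Eliminating $\dot z(0)$ from $z(-s_0)=z(s_1)=0$, and putting $e=1+\omega$, we obtain

$$3e^2=(s_0+s_1)^2\ge4,\qquad Z_j=1-\frac{\omega}{s_j^2},\qquad Z_0Z_1=e^2(4-3e).\tag{15}$$

*Step 3: The zeros are simple.* A non-simple zero that is preceded by another zero is an end of a backward arc between consecutive zeros. At that end $Z_j=0$, so $\omega>0$, and $(\kappa+1)Y<1$ at the other end. By (14), the other end is not simple either. Then $s_0=s_1=\omega=1$, contrary to (15).

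*Step 4: The threshold.* Now (14) holds at every zero, except possibly a first one. On a forward arc it gives $Z_j\le1$, so $\omega\ge0$ and $e\ge2/\sqrt3$. On a backward arc it gives $Z_j\ge1$, so $e\le1$, and hence $e\le-2/\sqrt3$. The function $e^2(4-3e)$ is decreasing on both ranges. The values $Y_0,Y_1$ at the ends of an arc thus satisfy

$$Y_0Y_1\le\frac43\Big(\frac{\sqrt3-1}{\kappa-1}\Big)^2\ \ \text{(forward)},\qquad Y_0Y_1\ge\frac43\Big(\frac{\sqrt3+1}{\kappa+1}\Big)^2\ \ \text{(backward)}.$$

Over a forward arc followed by a backward arc, $Y$ is multiplied by at least

$$\left(\frac{(\sqrt3+1)(\kappa-1)}{(\sqrt3-1)(\kappa+1)}\right)^2 .$$

If $\kappa>\sqrt3$, this factor exceeds 1. There are infinitely many arcs, so (14) is eventually violated. Hence $\kappa\le\sqrt3$. ∎

## VII. Optimal Paths for $1<\kappa<\sqrt3$

We work in a neighborhood of $q_0$ in which $1<\kappa(s)<\sqrt3$ and $\alpha>0$. Traversing $\Gamma$ with $u=1$ and $v=1/\kappa(s)$ gives a $P$ segment.

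**Lemma 10.** *Arbitrarily near $q_0$, there is a nonempty open set of pairs of configurations with the following property. Every optimal path joining such a pair, defined on $[0,t_f]$, has $c>0$. Moreover, $\{r=0\}$ is an interval $[t_1,t_2]$ with $0<t_1<t_2<t_f$, and $r(t)\ge\delta\operatorname{dist}(t,[t_1,t_2])$ for some $\delta>0$.*

**Proposition 3.** *Every optimal path in Lemma 10 contains a sub-path of type*

$$C|C|C\cdots P\cdots C|C|C,$$

*with infinitely many cusps accumulating at each end of the $P$ segment.*

*Proof.* On $[t_1,t_2]$ the path is a $P$ segment. There $|v|<1$, so $a=b=0$, and hence $\rho(t_1)=0$.

Consider any blow-up of the path at $t_1$. By Lemma 10, it has $\rho>0$ on $(-\infty,0)$, so Lemma 9 applies. Since $z^{(4)}<0$, every arc is bounded, and there is no first zero. All zeros of $a$ in $(-\infty,0)$ are therefore simple, and there are infinitely many.

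It follows that $a$ changes sign arbitrarily close to $t_1$ on the original path. Suppose that it had non-simple zeros at times $t_1-h_k$ with $h_k\downarrow0$. The blow-up at scale $h_k$ would then have $a(-1)=b(-1)=0$, which is impossible. So just before $t_1$, all zeros are simple and the path is an infinite concatenation $C|C|C\cdots$. Time reversal gives the statement at $t_2$. ∎

To prove Lemma 10, we construct a verification function for the limit problem.

**Lemma 11.** *For $1<\kappa<\sqrt3$, there are $\delta>0$ and a continuously differentiable function $W$, with $W(h^2n,h\varphi)=h^5W(n,\varphi)$ for $h>0$, such that*

$$vn^2+v\varphi\,W_n+(1-\kappa v)W_\varphi\ge\delta(n^2+\varphi^4)\qquad\text{for all }|v|\le1.\tag{16}$$

*Proof.* Put $\zeta=\kappa v$ and $S=\kappa n+\varphi^2$. Then

$$\dot S=(2-\zeta)\varphi,\qquad \dot\varphi=1-\zeta,\qquad \kappa^3vn^2=\zeta(S-\varphi^2)^2 .$$

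On $\{\pm S\ge0\}$, define

$$W_0=\frac{3\pm\sqrt3}{2}\,\varphi S^2-\varphi^3S+\frac25\varphi^5 .$$

This function is continuously differentiable, and expansion gives

$$\zeta(S-\varphi^2)^2+\dot W_0=(\sqrt3\mp\zeta)\Big(\frac{\sqrt3\pm1}{2}S^2+(2\pm\sqrt3)\varphi^2|S|\Big).$$

Since $|\zeta|\le\kappa<\sqrt3$, the right side dominates a positive multiple of $S^2+\varphi^2|S|$. The derivative of $\varphi^3S$ is $3(1-\zeta)\varphi^2S+(2-\zeta)\varphi^4$. Hence $W=\kappa^{-3}(W_0+\epsilon\varphi^3S)$ satisfies (16) for small $\epsilon>0$. ∎

*Proof of Lemma 10.* *Step 1: Short $P$ segments are optimal.* We have $W_n(y,\vartheta)=O(r^3)$ and $W_\varphi(y,\vartheta)=O(r^4)$. Replacing the limit equations by (7) therefore changes the derivative of $W(y,\vartheta)$ by $o(1)\,r^4+O(r^4)(1-u)$. So in a small neighborhood of $q_0$, for all admissible controls,

$$(1-u)+\mu\dot s+\frac{\alpha_0}2\frac d{dt}W(y,\vartheta)\ge\delta_1r^4,$$

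with $\delta_1>0$. By (8), every path in this neighborhood satisfies, on any interval $[t',t'']$,

$$t''-t'\ge\Delta\Theta+\delta_1\int_{t'}^{t''}r^4dt-O\big(r(t')^5+r(t'')^5\big).\tag{17}$$

Fix a $P$ segment $\Gamma_0$ starting at $q_0$. Choose it so short that paths of up to twice its duration that start near $q_0$ remain in the neighborhood. Its duration equals $\Delta\Theta$. By (17) and (8), it is the unique optimal path between its endpoints.

*Step 2: Nearby optimal paths have $c>0$.* Let the endpoints tend to those of $\Gamma_0$. By compactness and continuity of the minimum time, the optimal paths converge to $\Gamma_0$. Their costates, scaled to have unit norm initially, converge along subsequences to PMP costates of $\Gamma_0$. On $\Gamma_0$ we have $|v|<1$ and $u=1$, so any such costate has $a=b=0$ and $c>0$. Hence $c>0$ on every optimal path whose endpoints are close enough to those of $\Gamma_0$. We also require both endpoints to lie off $\Gamma$, which leaves a nonempty open set.

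*Step 3: An energy inequality.* On such a path, let $t'<t''$ and $R=r(t')+r(t'')$. We claim that

$$\int_{t'}^{t''}r^4dt=O(R^5).\tag{18}$$

Let $\Lambda$ be a large constant. If $t''-t'\le\Lambda R$, the claim follows from the Lipschitz bound on $r$.

Otherwise $\Delta\Theta>\Lambda R/2$ by (8). Using Lemma 5(ii), steer from $q(t')$ to $\Gamma$, follow $\Gamma$, and steer to $q(t'')$. The two steering pieces change $\Theta$ by $O(R)$, so for large $\Lambda$ the entry point precedes the exit point on $\Gamma$. On these pieces $r=O(R)$. By (8), the competitor has duration $\Delta\Theta+O(R^5)$. Optimality and (17) give (18).

*Step 4: The path reaches $\Gamma$.* We argue as in the energy method for free boundary problems [18]. Put

$$J(d)=\int_{t_f/2-d}^{t_f/2+d}r^4dt .$$

By (18), $J=O((J')^{5/4})$. So $(J^{1/5})'$ has a fixed positive lower bound wherever $J>0$. As the endpoints approach those of $\Gamma_0$, the value $J(t_f/2)$ tends to zero, whereas $t_f$ does not. Hence $J(t_f/4)=0$ for close enough endpoints.

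By (18), $r$ vanishes between any two of its zeros. Thus $\{r=0\}=[t_1,t_2]$, with $0<t_1<t_2<t_f$.

For $t<t_1$, the same differential inequality bounds $\int_t^{t_1}r^4$ from below by a positive multiple of $(t_1-t)^5$. Then (18) gives $r(t)\ge\delta(t_1-t)$. The case $t>t_2$ is the same. ∎

Propositions 1–3 combine into the main result, which we state for a general turning-rate bound.

**Theorem 1.** *Let $M$ be a smooth, connected, complete, oriented surface, and let $U_{max}>0$.*

*(a) Let $\mathcal K\subset M$ be compact. Suppose that every parabolic point in $\mathcal K$ is regular and has $\kappa\notin[U_{max},\sqrt3\,U_{max}]$. Then there is an $N$ such that every time-optimal CRS path lying over $\mathcal K$ is a concatenation of at most $N$ segments of types $C$, $G$, and $T$.*

*(b) Suppose that $U_{max}<\kappa<\sqrt3\,U_{max}$ at a regular parabolic point. Arbitrarily near this point, there is a nonempty open set of pairs of configurations between which every time-optimal CRS path contains a $P$ segment, with infinitely many cusps accumulating at each of its ends.*

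*(c) Under the hypothesis of (b), there are two configurations between which a shortest RS path exists and every shortest RS path has infinitely many cusps.*

*Proof.* (a) Optimal paths over $\mathcal K$ have uniformly bounded duration. If there is no such $N$, choose for each $k$ a path with at least $k^2$ segments, and divide it into $k$ pieces of equal duration. One piece has at least $k$ segments. By Lemma 1, $c\ne0$ on that piece for large $k$. After passing to a subsequence and choosing the orientation, the pieces form a shrinking sequence with limit over $\mathcal K$. By Section IV-B, the limit is a tangency with $\{K=0\}$. This contradicts Proposition 1 or Proposition 2.

(b) This is Proposition 3.

(c) Take a path from Proposition 3 and restrict it to $[t_1-\epsilon,t_1]$, where $|v|=1$ a.e. The restriction is an RS path. It is shortest because it is optimal in the larger CRS class.

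Substitute any other shortest RS path for this piece. The result is again an optimal CRS path with the original endpoints. Its $P$ segment still begins at $t_1$, since $|v|=1$ just before $t_1$. By Proposition 3, the substituted piece has infinitely many cusps. ∎

**Corollary 1.** *Suppose in addition that $M$ is compact and that all its parabolic points are regular. Apart from at most two values of $U_{max}$ for each component of $\{K=0\}$, the following are equivalent:*

*(i) All optimal paths belong to a finite list of words in $C$, $G$, and $T$.*

*(ii) Any two configurations are joined by some optimal path with finitely many cusps.*

*(iii) No parabolic point has $U_{max}<\kappa<\sqrt3\,U_{max}$.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 1(b). The set $\{K=0\}$ has finitely many components, and on each of them $\kappa$ ranges over an interval $[\kappa_-,\kappa_+]$. Exclude the values $U_{max}=\kappa_+$ and $U_{max}=\kappa_-/\sqrt3$. Then (iii) implies that each of these intervals misses $[U_{max},\sqrt3\,U_{max}]$, and Theorem 1(a) gives (i). ∎

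## VIII. Examples

**Example: A low hill.** Consider the surface of revolution with height $g(\varrho)=A\exp(-\varrho^2/2)$ at distance $\varrho$ from the axis, where $A\ne0$. Its curvature is

$$K=\frac{g'g''}{\varrho\,(1+g'^2)^2}.$$

This vanishes only on the circle $\varrho=1$, where $dK\neq0$, and it is positive inside. On the circle, $\kappa=(1+A^2/\mathrm e)^{-1/2}$.

For a turning radius $1/U_{max}=3/2$, parts (b) and (c) of Theorem 1 apply whenever $0<|A|\le1$. As $A\to0$, these surfaces converge smoothly to the plane, where two cusps always suffice [3]. Thus the finite list of Reeds and Shepp can be destroyed by an arbitrarily small analytic deformation of the plane. Rotational symmetry plays no role, since the hypothesis of (b) persists under $C^4$-small changes of the metric.

**Example: A torus of revolution.** The parabolic points of the standard torus form its top and bottom circles. They are regular, and both circles bend toward the inner region, where $K<0$. Hence $\kappa<0$, and a finite list exists for every $U_{max}$.

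**Example: A sufficiently agile vehicle.** On a compact surface whose parabolic points are all regular, a finite list exists whenever $U_{max}$ exceeds every value of $\kappa$.

## IX. Conclusion

On a compact surface whose parabolic points are regular, the three primitives of the spherical problem give a finite list of optimal path types if $\kappa/U_{max}$ avoids $[1,\sqrt3]$. If this ratio enters $(1,\sqrt3)$, a fourth primitive and infinitely many cusps are unavoidable for an open set of endpoints. Explicit bounds on the number of segments, the borderline ratios $1$ and $\sqrt3$, and non-regular parabolic points remain open.

## Appendix

### A. Proof of Lemma 3

The argument follows the switching-time method of [7]. We compute the second variation exactly and then estimate it.

*Variations.* Keep $u\equiv1$ on the time interval $[0,t_f]$, and attach a parameter $\epsilon_i$ to each node. At a jump, move the switching time by $-\epsilon_i/[v]$. At any other node, add $\epsilon_i\mathbf 1_{B_i}/|B_i|$ to $v$. Here $B_i$ is a set of positive measure, close to $t_i$, on which $|v|$ is bounded away from 1. Both signs of $\epsilon_i$ are admissible, and the endpoint $\mathcal E(\epsilon)$ depends smoothly on $\epsilon$.

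The first variation of $v$ is a measure $\nu$ carried by $\{a=0\}$. The first variation $\sigma X+\eta H+\theta V$ of the path starts from zero and satisfies

$$d\sigma=\eta\,dt+d\nu,\qquad \dot\eta=v\theta-\sigma,\qquad \dot\theta=-vn\eta,\qquad a\sigma+b\eta+c\theta=0.\tag{19}$$

For small $d$, a unit impulse at $t_i$ changes $\eta(t_{i+1})$ by approximately $t_i-t_{i+1}\ne0$. Together with an impulse at $t_{i+1}$, this shows that $D\mathcal E(0)$ maps onto $\ker\lambda(t_f)$.

Include a uniform dilation of the duration as one more parameter. The corresponding derivative of the endpoint has positive pairing with $\lambda(t_f)$, so the enlarged endpoint map is a submersion. The duration is minimal on its level set. The second-order Lagrange condition gives

$$\langle\lambda(t_f),D^2\mathcal E(0)(\epsilon,\epsilon)\rangle\le0\qquad\text{for }\epsilon\in\ker D\mathcal E(0).$$

*The Hessian.* Transport $\lambda(0)$ along the perturbed paths by (2), and let $\delta a,\delta b,\delta c$ be the first variations. Along each perturbed path, the pairing of this costate with the derivative of the endpoint is the integral of the perturbed $a$ against the derivative of the control. Differentiating once more gives

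$$\langle\lambda(t_f),D^2\mathcal E(0)(\epsilon,\epsilon)\rangle=\int\delta a\,d\nu-\frac12\sum_i|b(t_i)|\epsilon_i^2 .$$

The sum comes from the moving switching times, since $[v]=2\operatorname{sign}b$ at a node where $b\ne0$.

Linearizing (2) gives

$$d\,\delta a=\delta b\,dt,\qquad d\,\delta c=-b\,d\nu-v\,\delta b\,dt,$$

$$d\,\delta b=nc\,d\nu+\big(vc(\sigma\varphi+\eta\alpha)+vn\,\delta c-\delta a\big)dt .$$

Put $\Phi=\sigma\,\delta a+\eta\,\delta b+\theta\,\delta c-\sigma(nc\eta-b\theta)$. With (4) and (19), we obtain

$$d\Phi=\delta a\,d\nu+\big(nc(\sigma^2-\eta^2)+vc\alpha\eta^2+\theta(b\eta-a\sigma)\big)dt .$$

For $\epsilon\in\ker D\mathcal E(0)$, the function $\Phi$ vanishes at both ends. Therefore

$$\frac12\sum_i|b(t_i)|\epsilon_i^2+\int\big(nc(\sigma^2-\eta^2)+vc\alpha\eta^2+\theta(b\eta-a\sigma)\big)dt\ge0.\tag{20}$$

Now shrink each $B_i$ to $t_i$. The quadratic forms converge. So do the kernels, because the rank remains two in the limit. Hence (20) holds with $\nu=\sum\epsilon_i\delta_{t_i}$.

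*Estimates.* Choose $\epsilon_0,\dots,\epsilon_{m-1}$ successively so that $\eta(t_i)=\xi(t_i)$ for all $i$. Choose $\epsilon_m$ so that $\sigma(t_m+)=0$. The last relation in (19) gives $\theta(t_m)=0$, so this variation lies in the kernel.

Let $\bar\eta=\max|\eta|$. Both $\theta$ and the oscillation of $\sigma$ between successive $t_i$ are $O(d\bar\eta)$. On such an interval, $\dot\xi$ is the mean of $\dot\eta$. It follows that $\sigma=-\dot\xi+O(d\bar\eta)$ and $\eta=\xi+O(d^2\bar\eta)$. For small $d$, we conclude that $\bar\eta\le2$ and

$$\theta=O(d),\qquad \sigma=-\dot\xi+O(d),\qquad \eta=\xi+O(d^2),\qquad \epsilon_i=-[\dot\xi]_{t_i}+O(d).$$

On an interval of length $\ell$ between successive $t_i$, the function $a$ vanishes at both ends. By (4), $b=O(\ell\bar n)$ and $a=O(\ell^2\bar n)$ there, while $|\dot\xi|\le2/\ell$. Substituting these estimates into (20) gives (6). ∎

### B. Proof of Lemma 5

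In (7), set $u=1$. Rescale time and $s-s(0)$ by $h$, and rescale $\vartheta$ and $y$ by $h$ and $h^2$. As $h\to0$ and the initial configuration tends to $q_0$, the rescaled vector fields converge, with their derivatives on compact sets, to those of

$$\dot x=v,\qquad \dot n=v\varphi,\qquad \dot\varphi=1-\kappa v .$$

These $n,\varphi$ agree with those of the blow-up, because $K=\alpha_0y(1+o(1))$ and $XK=K_y\sin\vartheta+O(y)$. At time $L$, the limit system has

$$x=\int_0^Lv\,dt,\qquad \varphi=\varphi(0)+L-\kappa x,\qquad n=n(0)+\varphi(0)x-\tfrac12\kappa x^2+\int_0^Ltv\,dt .$$

Thus the endpoint is a diffeomorphic function of $(L,\int v,\int tv)$. These formulas also prove the last sentence of (i).

Let $w$ be slack, and extend it by zero. We can vary its duration, and we can vary its two moments independently on the interval where $|w|$ is bounded away from 1. This gives a three-parameter family whose endpoint map is a local diffeomorphism. The rescaled endpoint maps converge to it uniformly. By a degree argument, any sequence of rescaled targets converging to the endpoint of $w$ is eventually attained exactly, with parameters tending to those of $w$.

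(i) Take the targets to be the endpoints of the approximating optimal paths on the given interval. We obtain competitors with $u\equiv1$ and the same endpoints. By (8), their durations differ from the optimal ones by

$$\tfrac12\alpha_0h^5\big(\operatorname{cost}(w)-\operatorname{cost}(v)+o(1)\big).$$

Hence $\operatorname{cost}(w)\ge\operatorname{cost}(v)$.

(ii) Suppose that configurations $q_k\to q_0$ cannot be steered to $\Gamma$ with $u\equiv1$ within time $k\,r(q_k)$. Rescale by $h=r(q_k)$ and pass to a convergent subsequence of initial states.

In the variables $\kappa n+\varphi^2/2$ and $\varphi$, the limit system is a double integrator. Its input interval $[1-\kappa,1+\kappa]$ contains 0 in its interior. So the limit state can be steered to $n=\varphi=0$, and waiting there with $v=1/\kappa$ makes the control slack. The preceding construction then steers $q_k$ to $\Gamma$ in time $O(r(q_k))$, a contradiction. The same argument in backward time gives paths from $\Gamma$. ∎
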